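\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\def\P{\mathbb{P}}
\def\C{\mathcal{C}}
\def\lp{\left(}
\def\rp{\right)}
\def\lf{\lfloor}
\def\rf{\rfloor}

\title{A short derivation of the law of the overlapping function\\
for i.i.d.\ letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of the largest self-overlap of a word whose $n$ letters are
independent and identically distributed over a finite or countable alphabet.
Abadi and Lambert expressed its exact law and its limiting law as a geometric
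term plus a correction. We obtain their four formulas from a single partition,
which sorts the words by their smallest overlap above a given size.
The limiting formulas are proved as they stated them. The exact formulas need
two corrections of indices in the arXiv version of their theorem. That version
also asserts that the lengths $2n$ and $2n+1$ give the same probabilities. We
prove this for the probability of having some overlap, and we show that every
other case fails for a suitable law on three letters.
\end{abstract}

\noindent{\bf Running head} The law of the overlapping function\\
{\bf Subject class} 60C05, 60F05, 68R15

\section{Introduction}

Take a word of length $n$ over a finite or countable alphabet. It has an
\emph{overlap}, also called a border, of size $j<n$ when its first $j$ letters
coincide with its last $j$ letters. The \emph{overlapping function} $S_n$ is the
largest such size, and $T_n=n-S_n$ is the least period of the word.

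These functions arise in the study of Poincar\'e recurrence, because $T_n$ is
the shortest time after which a word can occur again. Large overlaps make the
occurrences cluster, and this affects the laws of hitting and return times. We
refer to the introduction of \cite{AL} for that literature.

The words with no overlap were counted by Nielsen \cite{Ni} and, for two
letters, by Harborth \cite{Ha}. Both used the fact that the central letters of
a word have no effect on its small overlaps.

Abadi and Lambert \cite[Theorem 3.1]{AL} treated independent letters with an
arbitrary common law. They gave formulas for $\P(S_n\ge k)$, for $\P(S_n=k)$ and
for the limits of both. Their proof sets up a recursion between the lengths $n$
and $n-2$, iterates it, and cancels the remainder terms against each other. A
second computation gives the mass function as a difference of two tails. To
pass to the limit they bound the measure of the periodic words, using a
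multinomial identity and a comparison of $\ell_q$ norms.

For the uniform measure on a finite alphabet, Holub and Shallit
\cite[Lemma 2 and Theorem 3]{HS} proved that the limits exist by comparing the
lengths $n$ and $n+1$. That argument does not identify the limits, which they
compute separately through recurrences. Later work deals with $\beta$-mixing
processes \cite{AGR} and with the overlap of two independent words, for which
\cite[Theorem 5.1]{AL2} gives a formula of the same shape as the one below.

In this note we prove the four formulas of \cite{AL} together, working at one
fixed length. Although $S_n$ is a largest overlap, we look at the
\emph{smallest} overlap that exceeds $k$. Its level sets, split according to
whether $k$ is itself an overlap size, give the correction terms one by one.
The recursion, the cancellations, the difference of tails, the multinomial
identity and the norm inequality are all avoided, and even and odd lengths are
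treated alike. No result from the literature is used.

The ingredients have precedents. Sorting words by their smallest overlap, with
no threshold, is a standard device; see for instance the proof of
\cite[Lemma 5]{CGKK}, and \cite[Theorem 15]{GS} for its analogue with square
prefixes. The first part of our only lemma is the observation of Nielsen and
Harborth, a form of which is \cite[Lemma 4.3]{AL}. The second part is a weighted
form of the count of periodic words in \cite{HS}. What we add is that, with the
threshold $k$, these two facts already give all four formulas.

The statement printed in \cite{AL} cannot be proved word for word. Two indices
in the exact formulas must be corrected, and its final assertion, on the lengths
$2n$ and $2n+1$, holds in general only for the event that there is some overlap.
Remark \ref{changes} lists these changes, and we prove that each is needed. All
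our comparisons refer to the arXiv text \cite{AL}. We have not had access to the
later journal article \cite{AL13} or to the proofs in \cite{AGR}.

Section 2 fixes the notation. Section 3 states the results and works out an
example. Section 4 contains the lemma and Section 5 the proofs. Section 6, which
the proofs do not use, gives the counterexample for the lengths $2n$ and $2n+1$.

\section{Notation and definitions}

Let $\C$ be a finite or countable alphabet. Under $\P$ the letters
$x_1,x_2,\dots$ are independent, and each equals $\alpha\in\C$ with probability
$p_\alpha$. As in \cite{AL}, we suppose throughout that $0<p_\alpha<1$ for every
$\alpha$. Put
\[
m_2=\sum_{\alpha\in\C}p_\alpha^2 \ , \qquad \rho=\max_{\alpha\in\C}p_\alpha \ ,
\]
so that $0<m_2\le\rho<1$. We write $x_a^b$ for the word $x_a\dots x_b$. Empty
unions are empty and empty sums are zero.

\begin{defn}
For $1\le j<n$, the set of words with an overlap of size $j$ is
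\[
R_n(j)=\{x_1^n\in\C^n \mid x_1^j=x_{n-j+1}^n\} \ .
\]
We let $S_n(x_1^n)$ be the largest $j$ with $x_1^n\in R_n(j)$, and $0$ if there
is none.
\end{defn}

Thus $x_1^n\in R_n(j)$ means that the word has \emph{period} $d=n-j$, that is,
$x_{t+d}=x_t$ for $1\le t\le n-d$.

\begin{defn}\label{defN}
Given $k\ge1$, we let $N(x_1^n)$ be the smallest $j>k$ with $x_1^n\in R_n(j)$,
and $\infty$ if there is none.
\end{defn}

\section{Results}

We begin with the correction terms. For $k\ge1$ and $n\ge2k$ put
\[
h=\max\{\lf n/2\rf,\ k+1\} \ ,
\]
which is simply $\lf n/2\rf$ when $n\ge 2k+2$. Let
\begin{align*}
a_{k,n}={}&\P\lp\bigcup_{j=h}^{n-1}R_n(j)\setminus\bigcup_{j=k}^{h-1}R_n(j)\rp
+\sum_{i=k+1}^{h-1}\P\lp R_{2i}(i)\setminus\bigcup_{j=k}^{i-1}R_{2i}(j)\rp ,\\
b_{k,n}={}&\P\lp R_n(k)\cap\bigcup_{j=h}^{n-1}R_n(j)
      \setminus\bigcup_{j=k+1}^{h-1}R_n(j)\rp\\
&+\sum_{i=k+1}^{h-1}\P\lp R_{2i}(k)\cap R_{2i}(i)
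      \setminus\bigcup_{j=k+1}^{i-1}R_{2i}(j)\rp .
\end{align*}
The corresponding full series are
\begin{align*}
a_k&=\sum_{i=k+1}^{\infty}
   \P\lp R_{2i}(i)\setminus\bigcup_{j=k}^{i-1}R_{2i}(j)\rp ,\\
b_k&=\sum_{i=k+1}^{\infty}
   \P\lp R_{2i}(k)\cap R_{2i}(i)\setminus\bigcup_{j=k+1}^{i-1}R_{2i}(j)\rp .
\end{align*}

\begin{teo}[Abadi and Lambert, with the corrections in Remark \ref{changes}]
\label{main}
Let the letters be independent and identically distributed as in Section 2.
For every $k\ge1$ and every $n\ge2k$,
\begin{itemize}
\item[a)] $\P(S_n\ge k)=m_2^k+a_{k,n}$.
\item[b)] $\P(S_n=k)=m_2^k-b_{k,n}$.
\item[c)] $\displaystyle\lim_{n\to\infty}\P(S_n\ge k)=m_2^k+a_k$.
\item[d)] $\displaystyle\lim_{n\to\infty}\P(S_n=k)=m_2^k-b_k$.
\end{itemize}
In addition, $\P(S_{2n}\ge1)=\P(S_{2n+1}\ge1)$ for every $n\ge1$.
\end{teo}

\begin{rem}\label{changes}
The hypotheses, the series $a_k$ and $b_k$, and items c) and d) are those of
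\cite[Theorem 3.1]{AL}. So is item a) for $n\ge2k+2$. There are three
differences.
\begin{enumerate}
\item In \cite{AL} one has $h=\lf n/2\rf$ also for $n=2k$ and $n=2k+1$. Then
$h=k$ and $a_{k,n}=\P(S_n\ge k)$, so that a) would say $m_2^k=0$. Our choice of
$h$ keeps these two lengths in the theorem.
\item In \cite{AL} the sum in $b_{k,n}$ ends at $\lf n/2\rf$ instead of $h-1$.
Its last term is then counted twice, and b) fails. See Example \ref{coin}.
\item In \cite{AL} it is asserted that $\P(S_{2n}\ge k)=\P(S_{2n+1}\ge k)$ and
$\P(S_{2n}=k)=\P(S_{2n+1}=k)$ whenever $k\ge1$ and $n\ge2k$. We keep the first
equality for $k=1$. By Proposition \ref{parity}, each of the others is false in
general.
\end{enumerate}
\end{rem}

The same argument shows that the limit is a non-degenerate law, and gives an
error bound.

\begin{cor}\label{rate}
Under the hypotheses of Theorem \ref{main}, $S_n$ converges in distribution. For
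$k\ge1$, the limit law gives to $[k,\infty)$ a mass between $m_2^k$ and
$m_2^k/(1-m_2)$. For $n\ge2k$, both $\P(S_n\ge k)$ and $\P(S_n=k)$ are within
$\rho^{\lf n/2\rf}/(1-\rho)$ of their limits.
\end{cor}

Finer error bounds are the subject of a separate result,
\cite[Theorem 3.2]{AL}, which we do not revisit.

\subsection{An example}

\begin{ex}[Fair coin]\label{coin}
Let $\C=\{0,1\}$, $p_0=p_1=1/2$, $k=1$ and $n\in\{4,5\}$. Then $h=2$, and
$b_{1,n}$ is the probability of having an overlap of size $1$ and also a larger
one. The words of this kind that start with $0$ are $0000$ for $n=4$, and
$00000$, $00100$, $01010$ for $n=5$. Hence
\[
\P(S_4=1)=\frac12-\frac{2}{16}=\frac38 \ , \qquad
\P(S_5=1)=\frac12-\frac{6}{32}=\frac5{16} \ .
\]
The two values differ, as one can also read from the recurrence for odd lengths
in \cite[Theorem 8]{HS}. With the upper index printed in \cite{AL}, $b_{1,4}$
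would contain the extra term $\P(R_4(1)\cap R_4(2))=1/8$, and b) would give
$1/4$ in place of $3/8$.
\end{ex}

\section{Tools for the proofs}

We need to know that small overlaps depend only on the ends of the word, and
that large overlaps are rare.

\begin{lem}\label{tool}
\leavevmode
\begin{itemize}
\item[a)] If $1\le i\le n/2$, the events $R_n(1),\dots,R_n(i)$ have the same
joint law as $R_{2i}(1),\dots,R_{2i}(i)$, and $\P(R_n(i))=m_2^i$.
\item[b)] If $1\le j<n$, then $\P(R_n(j))\le\rho^j$.
\end{itemize}
\end{lem}

\begin{proof}
a) The word $x_1^i\,x_{n-i+1}^n$ has the law of $x_1^{2i}$, and its prefixes and
suffixes of length at most $i$ are those of $x_1^n$. The event $R_n(i)$ asks $i$
disjoint pairs of letters to agree, and each pair does so with probability
$m_2$.

b) In a word with period $n-j$, the first $n-j$ letters prescribe the last $j$.
Given the former, the latter take the prescribed values with probability at most
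$\rho^j$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Let $N$ be the smallest overlap size above $k$, as in Definition \ref{defN}.
Then $\{S_n\ge k\}=R_n(k)\cup\{N<\infty\}$ and
$\{S_n=k\}=R_n(k)\setminus\{N<\infty\}$. Since $\P(R_n(k))=m_2^k$,
\begin{align}
\P(S_n\ge k)&=m_2^k+\P\big(\{N<\infty\}\setminus R_n(k)\big) \ ,\label{tail}\\
\P(S_n=k)&=m_2^k-\P\big(\{N<\infty\}\cap R_n(k)\big) \ .\label{mass}
\end{align}
Partition $\{N<\infty\}$ into the sets
\begin{align*}
\{h\le N<\infty\}&=\bigcup_{j=h}^{n-1}R_n(j)\setminus\bigcup_{j=k+1}^{h-1}R_n(j)\ ,\\
\{N=i\}&=R_n(i)\setminus\bigcup_{j=k+1}^{i-1}R_n(j) \ , \qquad k<i<h \ .
\end{align*}
Removing $R_n(k)$ from them gives the sets that define $a_{k,n}$, and
intersecting them with $R_n(k)$ gives the sets that define $b_{k,n}$, except
that $R_n$ stands in place of $R_{2i}$. By Lemma \ref{tool}\,a) this does not
change the probabilities, since $k<i<h$ implies $i\le n/2$. So \eqref{tail} and
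\eqref{mass} are a) and b).

By Lemma \ref{tool}\,b), the first terms of $a_{k,n}$ and $b_{k,n}$ are at most
\begin{equation}\label{long}
\sum_{j=h}^{n-1}\P(R_n(j))\le\frac{\rho^h}{1-\rho} \ ,
\end{equation}
which tends to zero as $n\to\infty$. What remains are partial sums, bounded by
$1$, of the non-negative series $a_k$ and $b_k$. This gives c) and d).

For the last assertion, a word of length $\ell$ with a period $d<\ell/2$ also
has the period $2d<\ell$, and so a smaller overlap. The smallest overlap of a
word therefore has size at most $\ell/2$. Hence
$\{S_\ell\ge1\}=\bigcup_{j=1}^{n}R_\ell(j)$ for both $\ell=2n$ and $\ell=2n+1$,
and Lemma \ref{tool}\,a) with $i=n$ shows that the two probabilities agree.
\qed

\subsection{Proof of Corollary \ref{rate}}

The terms of index $i$ in $a_k$ and $b_k$ are at most $\P(R_{2i}(i))=m_2^i$. So
the limit in c) lies between $m_2^k$ and $m_2^k/(1-m_2)$. It tends to zero as
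$k\to\infty$, and therefore $S_n$ converges in distribution. Next, $a_{k,n}-a_k$
is the first term of $a_{k,n}$ minus the sum of the terms of index $i\ge h$ in
$a_k$. Both quantities lie in $[0,\rho^h/(1-\rho)]$, by \eqref{long} and because
$m_2\le\rho$. The same holds for $b_{k,n}-b_k$, and $h\ge\lf n/2\rf$.
\qed

\section{Dependence on the parity of the length}

We finish by showing that the last assertion of Theorem \ref{main} cannot be
extended to any of the other cases stated in \cite{AL}.

\begin{prop}\label{parity}
Let $\C=\{0,1,2\}$, $p_0=p_1=(1-\varepsilon)/2$ and $p_2=\varepsilon$, where
$\varepsilon\in(0,1)$ is transcendental. For every $k\ge1$ and every $n\ge2k$,
\[
\P(S_{2n}\ge k+1)\ne\P(S_{2n+1}\ge k+1)
\quad\text{and}\quad
\P(S_{2n}=k)\ne\P(S_{2n+1}=k) \ .
\]
\end{prop}

\begin{proof}
For $\ell\in\{2n,2n+1\}$, let $E_\ell\subset\C^\ell$ be the set $\{n<N<\infty\}$
for the first claim, and its intersection with $R_\ell(k)$ for the second. By
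Lemma \ref{tool}\,a), the probabilities of $\{N\le n\}$ and of
$\{N\le n\}\cap R_\ell(k)$ are the same for both values of $\ell$. In view of
$\{S_\ell\ge k+1\}=\{N<\infty\}$ and of \eqref{mass}, each claim reduces to
$\P(E_{2n})\ne\P(E_{2n+1})$.

A word in $E_\ell$ has a period smaller than $\ell/2$, so it cannot contain the
letter $2$ exactly once. Let $c_\ell$ be the proportion of the words of
$\{0,1\}^\ell$ that lie in $E_\ell$. Then
\[
\P(E_\ell)=c_\ell(1-\varepsilon)^\ell+\varepsilon^2Q_\ell(\varepsilon)
\]
for a polynomial $Q_\ell$ with rational coefficients. Suppose that
$\P(E_{2n})=\P(E_{2n+1})$. As $\varepsilon$ is transcendental, we may compare
the constant and the linear coefficients. We get $c_{2n}=c_{2n+1}$ and
$2n\,c_{2n}=(2n+1)\,c_{2n+1}$, so $c_{2n}=c_{2n+1}=0$.

Now choose $\ell\in\{2n,2n+1\}$ with the parity of $k$. Since $\ell\ge4k$, the
number $t=(\ell-3k)/2$ is a positive integer. The word
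\[
0^k\,1^t\,0^k\,1^t\,0^k \ ,
\]
where exponents denote repetition, has length $\ell$ and belongs to $R_\ell(k)$.
An overlap of size larger than $k$ must begin with $0^k1$, so the only one has
size $2k+t=(\ell+k)/2>n$. The word thus lies in $E_\ell$, which contradicts
$c_\ell=0$.
\end{proof}

\end{document}
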